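# Three Quantum Queries versus Θ(d²) Classical Queries for Rotated Double Wells at Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leng, Zheng and Wu proposed a rotated sum of $d$ quartic double wells as a test of quantum advantage in nonconvex optimization. We determine how large a query separation a hidden rotation can produce. We replace half of their wells by stiff harmonic wells and evaluate the resulting quartic to a suitable inverse-polynomial relative precision. Three phase queries, arranged as a pulsed form of Quantum Hamiltonian Descent, locate the global minimizer for every rotation and every oracle of that precision. For one fixed and publicly known rounding, every randomized classical algorithm needs $\Omega(d^2)$ function values, and $O(d^2)$ suffice. Finite precision is essential to this lower bound.

The separation is the largest possible up to a logarithm. Suppose a known function with polynomially bounded domain and log-Lipschitz constant is hidden by a rotation. Then any $Q$-query quantum minimization algorithm that tolerates inverse-polynomial oracle error can be replaced by $O(Q^2d^2\log d)$ classical queries, made with one third of that error.

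## 1 Introduction

A rotation can make a simple objective look complicated. It preserves the landscape but conceals the coordinates in which the landscape is easy to describe. Quantum dynamics is indifferent to this disguise, because the Laplacian commutes with rotations.

Leng, Zheng and Wu [1] built on this observation. They proved that Quantum Hamiltonian Descent (QHD) [2] minimizes a rotated sum of $d$ double wells with $\widetilde O(d^3)$ queries, while standard classical solvers appeared to need superpolynomial time. They also noted that no classical query lower bound for a quartic can exceed $O(d^4)$. Herman et al. [3] later gave polynomial-time classical algorithms that exploit the hidden structure.

The closest earlier work is by Bharadwaj, Luo and Zhou [4]. For the quartic instances of [1], they showed that one quantum phase query suffices, that $O(d)$ classical queries suffice, and that $\Omega(d/\log d)$ classical queries of $O(\log d)$ bits are necessary. This factor of $d$ is the one familiar from Jordan's gradient algorithm [5]. Seeking a larger factor, they introduced rotated *square* wells, which take $d^{o(1)}$ quantum queries. They proved an $\Omega(d^2/\log d)$ bound for classical algorithms that reconstruct the rotation, and conjectured that reconstruction is the best strategy.

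The difficulty is that a minimizer has only $d$ coordinates, so an algorithm has no evident need for the $d^2$ entries of the rotation. Indeed, we will show that square wells of constant width take only $O(d\log d)$ classical queries. In this work we construct instances on which *every* classical algorithm needs $\Omega(d^2)$ queries, and we show that this is essentially the limit of the method.

### 1.1 Problem formulation

We use the double well of [1],
$$w(v)=v^4-v^2+\frac{v}{16}+w_0,$$
where the constant $w_0$ makes $\min w=0$. It has two local minima. The global minimizer $v_*$ is nondegenerate and lies in $(-3/4,-1/\sqrt2)$.

Let $d=2n$ be sufficiently large. Let $t\ge C_0d$ be a parameter, where $C_0$ is a large absolute constant, and set
$$K=t^{54},\qquad \varepsilon=t^{-20}.$$
The main case is $t=\mathrm{poly}(d)$. We have not optimized the exponents.

**Definition 1 (Instances).** For $y=(v,z)\in\mathbb R^n\times\mathbb R^n$, let
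$$G(y)=1+F(v)+K\|z\|^2,\qquad F(v)=\sum_{k=1}^n w(v_k).$$
For an orthogonal matrix $U$ with rows $u_1,\dots,u_d$, the instance is $f_U(x)=G(Ux)$.

Thus $f_U$ is a rotated separable quartic with $2^{d/2}$ local minima. They all lie on the floor $V=\mathrm{span}(u_1,\dots,u_n)$ of a narrow valley. The global minimizer is
$$x^*=v_*\,s,\qquad s=u_1+\dots+u_n .$$

**Definition 2 (Accuracy).** Let $\Omega=\{x:\|x\|\le d\}$. A positive measurable function $\tilde f$ is *$\varepsilon$-accurate* for $f$ if $|\log\tilde f-\log f|\le\varepsilon$ on $\Omega$.

This is the guarantee given by floating-point values with $O(\log t)$ correct bits. Equivalently, it is an additive-error oracle for $\log f$, which has the same minima as $f$.

A classical query returns $\tilde f(x)$. A quantum *phase query* applies $e^{-i\gamma\tilde f}$ for a chosen $\gamma$. It costs two calls to the reversible evaluation oracle, one to compute $\tilde f$ and one to erase it.

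### 1.2 Main theoretical results

**Theorem 1 (Summary of Theorems 5 and 6 and Proposition 7).**

1. *For every $U$ and every $3\varepsilon$-accurate oracle for $f_U$, three phase queries produce a point within $t^{-1/2}$ of $x^*$ with probability at least $2/3$.*
2. *There is a fixed function $g$, $\varepsilon$-accurate for $G$, with the following property. For Haar-random $U$, a classical algorithm that knows $g$ and reads at most $d^2/500$ exact values of $x\mapsto g(Ux)$ comes within $\sqrt d/5$ of $x^*$ with probability $O(1/d)$.*
3. *With any $\varepsilon$-accurate oracle, $O(d^2)$ classical queries produce a point within $t^{-1/2}$ of $x^*$.*

The rotation is the only secret in part 2, and the same oracle $g(Ux)$ serves all three parts.

**Theorem 2 (Informal version of Theorem 8).** *Consider any known positive function whose logarithm is $\mathrm{poly}(d)$-Lipschitz on a ball of radius $\mathrm{poly}(d)$. Suppose $Q$ quantum queries minimize all its rotations, for every oracle of a given inverse-polynomial accuracy. Then $O(Q^2d^2\log d)$ classical queries to an oracle three times as accurate also suffice.*

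The mechanism behind Theorem 1 is simple. Away from the valley floor, the rounding error of the large term $K\|z\|^2$ conceals the double wells. A classical algorithm must therefore find $\Omega(d)$ independent directions along the floor, at a cost of $\Omega(d)$ values each. For a wave packet, the valley walls act as a lens. The first query focuses the packet onto all of $V$ at once, the second reads the slope of the floor, and the third undoes the focusing.

The middle query is Jordan's idea [5], used as in [4]. The compute–probe–uncompute pattern resembles two levels of recursive Fourier sampling [6]. Our lower bound builds on the hidden-rotation method of oracle complexity [7]. Theorem 2 adapts the relation between quantum and classical learning due to Servedio and Gortler [8], using the halving algorithm [9].

### 1.3 Discussion of implications and limitations

Within the setting of Theorem 2, hiding a rotation cannot give a superpolynomial query lower bound for a problem that quantum algorithms solve with polynomially many queries. For a constant number of quantum queries, the largest possible classical complexity is $\widetilde\Theta(d^2)$. The much larger separation of Leng, Wu, Wu and Zheng [10] is consistent with this, since their oracles hide a huge graph.

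Inexact oracles have been studied in quantum optimization before. Gong, Zhang and Li [11] obtained separations based on gradient estimation. Chakrabarti et al. [12] obtained advantages over the best known noise-tolerant classical methods.

Our example has four limitations.

- The lower bound depends on the relation between precision and stiffness. Exact values of the polynomial reveal $s$ in $2d$ queries, because $f_U(e_i)-f_U(-e_i)=s_i/8$.
- The rounding $g$ is a step function with extremely fine steps, obtained by the probabilistic method. We do not claim that every rounding is hard.
- The function $G$ has two kinds of one-dimensional summands, whereas the class in [1] has one.
- We count queries only. The quantum algorithm uses pulses in place of the adiabatic schedule of [1], and the simulation in Theorem 2 need not be time-efficient.

We leave open whether exact values of a known smooth function with polynomially bounded derivatives can give the same separation.

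**Notation.** Norms are Euclidean, operator or $L^2$ norms according to context. The orthogonal projector onto a subspace $W$ is $P_W$, and $\mathbf 1\in\mathbb R^n$ is the all-ones vector. Implied constants are absolute, except in Section 5.4.

## 2 Preliminaries

### 2.1 Gaussian wave packets

For complex $q$ with positive real part, let $\phi_q\in L^2(\mathbb R^n)$ be the unit vector proportional to $e^{-\|z\|^2/(2q)}$. Its position coordinates are independent centered Gaussians of variance $|q|^2/(2\operatorname{Re}q)$. For real $q$, its momentum coordinates have variance $1/(2q)$. Up to global phases,
$$e^{-ia\|z\|^2/2}\phi_q=\phi_{q/(1+iaq)},\qquad e^{i\beta\nabla^2/2}\phi_q=\phi_{q+i\beta}. \tag{2.1}$$
If $\phi_q$ is first multiplied by $e^{i\langle p,z\rangle}$, the second operation also translates its position distribution by $\beta p$.

We will often use the bound $\|(e^{-iA}-I)\psi\|\le\|A\psi\|$ for self-adjoint $A$.

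### 2.2 Sensitivity of quantum query algorithms

The next lemma applies to any query that acts, controlled on a point $x$, by a unitary depending on the oracle only through its value at $x$. This includes evaluation queries and phase queries.

**Lemma 3 (Hybrid argument [13]).** *Run a $Q$-query algorithm with an oracle $f$. Let $\pi$ be the distribution of the point register just before a uniformly chosen query. If $f'$ differs from $f$ only on a set $E$, then the output distributions for $f$ and $f'$ are within total variation distance $2Q\sqrt{\pi(E)}$.*

### 2.3 Probability toolbox

We use the following standard facts; see [14, 15, 16].

**(P1)** An $n\times2n$ matrix $\Gamma$ of independent standard Gaussians satisfies $\Pr[\|\Gamma\|>3\sqrt n]\le e^{-n/6}$.

**(P2)** A Gaussian vector with covariance $\ell^2I_n$ lies in a given ball of radius $a\ell\sqrt n$ with probability at most $(a\sqrt e)^n$. This follows by multiplying the maximum density by the volume of the ball.

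**(P3)** For $d\ge3$, a coordinate of a uniform unit vector in $\mathbb R^d$ has a unimodal density bounded by $\sqrt d$.

**(P4)** The squared length of the projection of a unit vector in $\mathbb R^n$ onto a uniformly random $m$-dimensional subspace has mean $m/n$ and variance at most $1/(2n)$.

**(P5)** Suppose a function of independent variables changes by at most $c_j$ when the $j$th variable changes. Then it deviates from its mean by more than $\xi$ with probability at most $2\exp(-2\xi^2/\sum_jc_j^2)$.

## 3 Construction of the hard instances

### 3.1 Rounding with a dither

If all values were rounded at the same thresholds, an algorithm could try to gain precision by searching for a threshold. We therefore let the thresholds vary rapidly in space.

Put $h=\varepsilon/2$. For $a\ge1$ and $\vartheta\in[0,1)$, define
$$\mathrm{rd}_\vartheta(a)=\exp\!\Big(h\Big\lfloor \frac{\log a}{h}+\vartheta\Big\rfloor\Big).$$
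This changes $\log a$ by at most $h$. On the ball of radius $d+1$ we have $1\le G\le t^{57}$. The rounded values there belong to
$$\mathcal A=\{e^{hj}: j\in\mathbb Z,\ 0\le j\le 1+57h^{-1}\log t\},\qquad B:=|\mathcal A|\le t^{21}.$$

Partition $\mathbb R^d$ into the half-open cubes of the lattice $\eta\mathbb Z^d$, and let $[y]$ be the center of the cube containing $y$. For a table $\theta=(\theta_j)_{j\in\mathbb Z}$ with entries in $[0,1)$, set
$$g_\theta(y)=\begin{cases}\mathrm{rd}_0(G(0)),&\|y\|<\sqrt\eta,\\[2pt] \mathrm{rd}_{\theta_j}(G([y]))\ \text{ with } j=\lfloor y_d/\eta\rfloor,&\sqrt\eta\le\|y\|\le d,\\[2pt] \max\mathcal A,&\|y\|>d.\end{cases}$$
The side length $\eta$ is chosen last, sufficiently small in terms of $d$ and $t$. Every $g_\theta$ is then $\varepsilon$-accurate for $G$.

There is a constant $c>0$ with $w(v)\ge c(v-v_*)^2$ for all $v$. Hence every minimizer of $g_\theta(Ux)$ is within $O(\sqrt\varepsilon)$ of $x^*$, and the rounded function may itself be regarded as the objective.

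### 3.2 Fixing the table

Queries outside the shell $\Sigma=\{x:\sqrt\eta\le\|x\|\le d\}$ have known answers and can be omitted. A deterministic $T$-query algorithm is therefore a tree $\mathcal T$ of depth $T$. Its internal nodes carry points of $\Sigma$, its branches are indexed by $\mathcal A$, and its leaves carry outputs $\hat x$. Define
$$\mathrm{succ}_\theta(\mathcal T)=\Pr_U\big[\|\hat x-x^*\|\le\sqrt d/4\big],$$
where $U$ is Haar-random and the oracle is $g_\theta(Ux)$.

We will analyze a secret table with independent uniform entries. The following lemma, proved in Appendix A, lets us replace it by a public one.

**Lemma 4.** *Fix $d,t,T$ and a finite set $Z\subset\mathbb R^d$. For every sufficiently small $\eta$ there is a table $\theta^\star$ such that every depth-$T$ tree with outputs in $Z$ satisfies*
$$\mathrm{succ}_{\theta^\star}(\mathcal T)\le\mathbb E_\theta\,\mathrm{succ}_\theta(\mathcal T)+1/d .$$

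## 4 Quantum algorithm and complexity analysis

### 4.1 Main result

Write $P_\gamma=e^{-i\gamma\tilde f}$ and $D_\beta=e^{i\beta\nabla^2/2}$. Set
$$q=t^{-36},\quad M=t^{19},\quad \gamma=\frac{M}{2Kq}=\frac t2,\quad \beta=\frac{qM}{1+M^2},\quad \beta_*=\frac{16|v_*|}{M}.$$

> **Algorithm 1: Pulsed Quantum Hamiltonian Descent**
>
> 1. Prepare the isotropic state proportional to $e^{-\|x\|^2/(2q)}$ on $\mathbb R^d$.
> 2. *Focus:* apply $P_\gamma$, then $D_\beta$.
> 3. *Probe:* apply $P_M$.
> 4. *Undo the focusing:* apply $D_\beta$, then $P_\gamma$.
> 5. Apply $D_{\beta_*}$ and measure the position.

All parameters are positive. The algorithm is thus an evolution under the QHD Hamiltonian $a(\tau)(-\tfrac12\nabla^2)+b(\tau)\tilde f$ with nonnegative piecewise constant coefficients. It is also a depth-three instance of continuous-variable QAOA [17, 4].

**Theorem 5.** *For every orthogonal $U$ and every $\tilde f$ that is $3\varepsilon$-accurate for $f_U$, Algorithm 1 returns a point within $t^{-1/2}$ of $x^*$ with probability $1-O(d/t)$. For $C_0$ large enough, this probability is at least $2/3$.*

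The oracle need not be called at arbitrary real points. If $\tilde f$ is $\varepsilon$-accurate, then first truncating each coordinate toward zero to $O(\log t)$ bits gives a $3\varepsilon$-accurate oracle, to which the theorem applies.

### 4.2 Proof of Theorem 5

The initial state and the Laplacian are rotation invariant, so we work in the coordinates $(v,z)=Ux$. We ignore global phases throughout.

**An ideal evolution.** In steps 2–4, make the following replacements:

- $P_\gamma$ becomes $e^{-i\gamma K\|z\|^2}$;
- $D_\beta$ becomes $e^{i\beta\nabla_z^2/2}$;
- $P_M$ becomes $e^{-iM\langle\mathbf 1,v\rangle/16}$.

Let $q'=q/(1+M^2)\le t^{-74}$ and $\psi=e^{-iM\langle\mathbf 1,v\rangle/16}\phi_q$. We have $2\gamma Kq=M$ and $q/(1\pm iM)=q'\mp i\beta$. By (2.1), the successive ideal states are
$$\phi_q\otimes\phi_q\ \to\ \phi_q\otimes\phi_{q'-i\beta}\ \to\ \phi_q\otimes\phi_{q'}\ \to\ \psi\otimes\phi_{q'}\ \to\ \psi\otimes\phi_{q'+i\beta}\ \to\ \psi\otimes\phi_q .$$
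Note that $|\psi|=|\phi_{q'\pm i\beta}|=\phi_q$ pointwise.

Now apply $D_{\beta_*}$ to the last state. The resulting position $X$ is Gaussian with mean $(-\beta_*M\mathbf 1/16,\,0)=(v_*\mathbf 1,0)=Ux^*$. Each coordinate has variance
$$\frac q2+\frac{\beta_*^2}{2q}\le\frac{73}{t^2}.$$
Markov's inequality gives
$$\Pr[\|X-Ux^*\|>t^{-1/2}]\le73d/t. \tag{4.1}$$

**Comparison with the true evolution.** By unitarity, it suffices to bound the error of each of the five operations on the ideal state $\Psi$ that precedes it.

*Oracle error.* On $\Omega$ we have $|\tilde f-f_U|\le4\varepsilon f_U$. Before either use of $P_\gamma$, Gaussian moments give $\|G\Psi\|=O(d(1+Kq))$. Before $P_M$, they give $\|G\Psi\|=O(d(1+Kq'))=O(d)$. Replacing $\tilde f$ by $f_U$ on $\Omega$ therefore costs
$$O\big(\varepsilon\gamma d(1+Kq)+\varepsilon Md\big)=O(d/t).$$
The region outside $\Omega$ contributes at most $2\|1_{\Omega^c}\Psi\|=O(\sqrt q)$ per query.

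*The first and third queries.* The omitted phase is $\gamma(F(v)-nw_0)$. It costs $O(\gamma d\sqrt q)=O(dt^{-17})$.

*The second query.* The omitted phase is $M\big(\sum_k(v_k^4-v_k^2)+K\|z\|^2\big)$. It costs
$$O\big(Md(q+Kq')\big)=O(dt^{-17}+dt^{-1}).$$

*The two uses of $D_\beta$.* The omitted factor is $e^{i\beta\nabla_v^2/2}$, acting on $\phi_q$ or on $\psi$. In both states, each momentum coordinate is Gaussian with variance $1/(2q)$ and mean at most $M/16$ in absolute value. Since $\beta\le q/M$, the cost is
$$O\big(\beta d(M^2+1/q)\big)=O(dt^{-17}).$$

The true and ideal final states are thus at distance $O(d/t)$. Together with (4.1), this proves the theorem. ∎

## 5 Complexity of classical algorithms

### 5.1 A lower bound for all classical algorithms

**Theorem 6.** *There is a function $g$ that is $\varepsilon$-accurate for $G$, takes at most $t^{21}$ values, and has the following property. Let $U$ be Haar-random. Every randomized algorithm making at most $d^2/500$ queries to $x\mapsto g(Ux)$ outputs a point within $\sqrt d/5$ of $x^*$ with probability $O(1/d)$. The algorithm may depend on $g$, query arbitrary real points, and use unlimited computation.*

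*Proof.* Let $T=\lfloor d^2/500\rfloor$. We will show that, for all sufficiently small $\eta$, every depth-$T$ tree satisfies
$$\mathbb E_\theta\,\mathrm{succ}_\theta(\mathcal T)=O(1/d). \tag{5.1}$$

To see that this suffices, let $Z$ be a finite $(\sqrt d/20)$-net of $\Omega$. Project each output onto $\Omega$ and move it to the nearest point of $Z$. Success at radius $\sqrt d/5$ then implies success at radius $\sqrt d/4$. Lemma 4 gives the theorem for deterministic algorithms with $g=g_{\theta^\star}$. Randomized algorithms are mixtures of deterministic ones.

**Sampling the rotation.** Draw an $n\times d$ standard Gaussian matrix $\Gamma$ and put $V=\ker\Gamma$. Given $\Gamma$, independently choose a uniform orthonormal basis $u_{n+1},\dots,u_d$ of $V^\perp$ and a uniform isometry $O:V\to\mathbb R^n$. These data define a Haar-random $U$. With $\rho(x)=\mathrm{dist}(x,V)$, we have
$$f_U(x)=1+F(OP_Vx)+K\rho(x)^2,\qquad x^*=v_*O^\top\mathbf 1 .$$

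**An ideal run.** Let $\kappa=\varepsilon t^{-6}=t^{-26}$. We walk down $\mathcal T$ while maintaining a subspace $W\subseteq V$, initially $\{0\}$. Call the current query $x$ *productive* if
$$\mathrm{dist}(P_Vx,W)>\kappa\big(1+K\rho(x)^2\big). \tag{5.2}$$
If it is productive, add $P_Vx$ to $W$. Then, in either case, compute
$$f^\circ(x)=1+F(OP_Wx)+K\rho(x)^2$$
and answer $\mathrm{rd}_{\theta_j}(f^\circ(x))\in\mathcal A$, where $j=\lfloor\langle u_d,x\rangle/\eta\rfloor$.

The function $F$ is $5d^3$-Lipschitz on the ball of radius $d$. After the update, (5.2) fails. Both $f_U(x)$ and $f^\circ(x)$ are at least $1+K\rho(x)^2$. Therefore
$$|\log f_U(x)-\log f^\circ(x)|\le5d^3\kappa\le10h/d^3. \tag{5.3}$$

**Step 1: the ideal run agrees with the real run.** Consider two fixed points at distance at least $\sqrt\eta$. By (P3), they use the same table entry with probability at most $2\sqrt{d\eta}$. The tree has at most $B^T$ query nodes. For small $\eta$, except with probability $1/d$, any two queries in the tree that use the same entry are therefore within $\sqrt\eta$ of each other. Fix a $U$ with this property.

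Suppose the ideal run reads $\theta_j$ for the first time, at a query $x$. The value $f^\circ(x)$ is determined by the entries read earlier, and $\theta_j$ is still uniform. Hence
$$\mathrm{dist}\big(h^{-1}\log f^\circ(x)+\theta_j,\ \mathbb Z\big)>30/d^3 \tag{5.4}$$
except with probability $60/d^3$. So (5.4) holds at all first readings, except with probability $60T/d^3=O(1/d)$.

Let $x'$ be any query of the run that uses this entry, possibly $x$ itself. By (5.3) and the uniform continuity of $\log G$ on bounded sets, both $\log f^\circ(x')$ and $\log G([Ux'])$ are within $30h/d^3$ of $\log f^\circ(x)$ when $\eta$ is small. By (5.4), the ideal and real answers at $x'$ coincide. Induction along the path shows that the two runs agree with probability $1-O(1/d)$.

**Step 2: few queries are productive.** Put $m=\lfloor n/4\rfloor$. Suppose the ideal run has at least $m$ productive queries, and let $x_1,\dots,x_m$ be the first $m$. Define
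$$\ell_i=\mathrm{dist}\big(x_i,\mathrm{span}(x_1,\dots,x_{i-1})\big).$$
Just before $x_i$ is processed, $W=P_V\,\mathrm{span}(x_1,\dots,x_{i-1})$. Since $P_V$ is a contraction, (5.2) gives
$$\ell_i>\kappa\big(1+K\rho(x_i)^2\big)\ge2\kappa\sqrt K\,\rho(x_i)=2t\,\rho(x_i).$$
In particular, the $x_i$ are linearly independent. If $\|\Gamma\|\le3\sqrt n$, then also
$$\|\Gamma x_i\|\le\|\Gamma\|\,\rho(x_i)\le\frac{3}{2t}\,\ell_i\sqrt n\qquad(i=1,\dots,m). \tag{5.5}$$

Now consider a *fixed* linearly independent tuple $x_1,\dots,x_m$. Given $\Gamma x_1,\dots,\Gamma x_{i-1}$, the vector $\Gamma x_i$ is Gaussian with covariance $\ell_i^2I_n$. By (P2), the probability that $\|\Gamma x_i\|\le\frac{3}{2t}\ell_i\sqrt n$ for all $i$ is at most $(3/t)^{mn}$.

The productive queries form a subsequence of a root-to-leaf path. There are at most $2^TB^T\le t^{22T}$ such subsequences, and each is a fixed tuple. By (5.5), (P1) and a union bound, the probability of $m$ productive queries is at most
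$$e^{-n/6}+t^{22T}(3/t)^{mn}=O(1/d).$$
Here we used $22T\le0.044\,d^2$ and, for large $d$, $(3/t)^{mn}\le t^{-0.05d^2}$.

**Step 3: the minimizer remains hidden.** Halt the ideal run with an arbitrary output if it reaches an $m$th productive query. By Step 2, this changes the run with probability $O(1/d)$. At the end, extend $W$ to an $m$-dimensional subspace of $V$ by a fixed rule.

Condition on $\Gamma$, on $u_{n+1},\dots,u_d$ and on $\theta$. Let $a_1,\dots,a_m$ be the successive Gram–Schmidt basis vectors of $W$. The run uses $O$ only through $Oa_1,\dots,Oa_m$, and each $a_i$ is determined by the earlier images.

By Haar invariance and induction on $i$, these images form a uniformly random orthonormal $m$-frame. Given them, $O$ maps $V\cap W^\perp$ onto $(OW)^\perp$ by a uniform isometry. The output $\hat x$ is now fixed, while the component $Y$ of $x^*$ in $V\cap W^\perp$ is uniform on a sphere of radius
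$$r=|v_*|\,\mathrm{dist}(\mathbf 1,OW).$$

By (P4) and Chebyshev's inequality, $\mathrm{dist}(\mathbf 1,OW)^2\ge n/2$ except with probability $8/n$. In that case $r^2\ge d/8$.

Let $c$ be the component of $\hat x$ in $V\cap W^\perp$. Success requires $\|Y-c\|^2\le d/16\le r^2/2$. This forces $c\ne0$ and
$$\langle Y,c\rangle\ge\tfrac12\big(r^2/2+\|c\|^2\big)\ge r\|c\|/\sqrt2 .$$
Since $\mathbb E\langle Y,c\rangle^2=r^2\|c\|^2/(n-m)$, the last event has probability at most $2/(n-m)$.

Adding the error probabilities from the three steps proves (5.1). ∎

### 5.2 A matching upper bound

**Proposition 7.** *A deterministic algorithm finds a point within $t^{-1/2}$ of $x^*$ using $d(d+1)/2+2d$ queries to any $\varepsilon$-accurate oracle for $f_U$.*

*Proof.* Let $\Pi=I-P_V$. For $\|x\|\le2$, we have $\tilde f(x)/K=x^\top\Pi x+O(\varepsilon)$. Queries at all $e_i$ and all $e_i+e_j$ with $i<j$ therefore give a matrix $\tilde\Pi$ with $\|\tilde\Pi-\Pi\|=O(d\varepsilon)$.

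Next, query $\pm b_i$, where $b_i=t^{-18}(I-\tilde\Pi)e_i$. Since $K\|\Pi b_i\|^2=O(d^2t^{-22})$, we have $f_U(\pm b_i)=O(d)$. These answers thus have additive error $O(d\varepsilon)$. Moreover,
$$8t^{18}\big(f_U(b_i)-f_U(-b_i)\big)=\langle s,(I-\tilde\Pi)e_i\rangle=s_i+O(d^{3/2}\varepsilon).$$
We obtain each $s_i$ with error $O(d/t^2)$, and hence $x^*=v_*s$ with error $O(d^{3/2}/t^2)$. This is at most $t^{-1/2}$ when $C_0$ is large. ∎

### 5.3 A ceiling for every hidden rotation

In this subsection the function is arbitrary, and accuracy refers to the ball of radius $R$.

**Theorem 8.** *Let $H$ be a known positive function such that $\log H$ is $L$-Lipschitz on $\{\|y\|\le R\}$, and let $y^*$ minimize $H$ there. Let $\alpha>0$. Suppose a $Q$-query quantum algorithm returns a point within $\delta$ of $U^\top y^*$ with probability at least $2/3$, for every orthogonal $U$ and every oracle that is $3\alpha$-accurate for $H(Ux)$.*

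*Then a randomized classical algorithm does so with probability at least $3/5$, for every $U$ and every $\alpha$-accurate oracle, using at most*
$$N=\big\lceil900\,Q^2d^2\log_2(1+2LR/\alpha)\big\rceil$$
*queries.*

*Proof.* Take an $\alpha/(LR)$-net $\mathcal N$ of the orthogonal group in operator norm. A volume bound allows $\log_2|\mathcal N|\le d^2\log_2(1+2LR/\alpha)$. The given oracle $\tilde f$ is $2\alpha$-accurate for $H(U_0x)$, where $U_0\in\mathcal N$ is nearest to $U$.

Start with $S=\mathcal N$. In round $i=1,\dots,N$, do the following.

1. For $x$ in the ball, let $f_i(x)$ be the lower median of the values $H(U'x)$ over $U'\in S$. Put $f_i=1$ outside the ball.
2. Simulate the quantum algorithm on the known oracle $f_i$, and draw $x$ from the distribution $\pi_i$ of Lemma 3.
3. If $x$ is in the ball, query $\tilde f(x)$. Delete from $S$ every $U'$ with $|\log H(U'x)-\log\tilde f(x)|>2\alpha$.

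Finally, choose a round $i$ uniformly and return a sample of the quantum algorithm's output on $f_i$.

The matrix $U_0$ is never deleted. Let $E_i$ be the set of points in the ball where $|\log f_i-\log\tilde f|>2\alpha$. If the sampled point lies in $E_i$, then at least half of $S$ is deleted, by the definition of a median. This happens at most $\log_2|\mathcal N|$ times, so
$$\sum_{i=1}^N\mathbb E\,\pi_i(E_i)\le\log_2|\mathcal N|.$$

Replacing $f_i$ by $\tilde f$ on $E_i$ gives an oracle that is $3\alpha$-accurate for $H(Ux)$. By Lemma 3, the output on $f_i$ succeeds with probability at least $2/3-2Q\sqrt{\pi_i(E_i)}$. By Jensen's inequality, the overall success probability is at least
$$\frac23-2Q\sqrt{\frac{\log_2|\mathcal N|}{N}}\ge\frac23-\frac1{15}=\frac35. \qquad ∎$$

For our instances with $t=\mathrm{poly}(d)$, take $H=G$, $\alpha=\varepsilon$ and $Q=3$. Theorem 8 then gives $O(d^2\log d)$ queries. Theorem 6 shows that its dependence on $d$ is optimal up to the logarithm.

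### 5.4 Rotated square wells

Finally, we show that the candidate proposed in [4] does not reach this ceiling. For constant width and bounded shift, the following algorithm uses far fewer queries than the $\Omega(d^2/\log d)$ needed to reconstruct the rotation. This disproves the conjecture of [4] in that regime.

**Proposition 9.** *Fix constants $0<a\le A$, and let*
$$f(x)=-\sum_{k=1}^d\mathbb 1\{|(Ux+b)_k|<a\},$$
*where the orthogonal matrix $U$ and the shift $b$ are unknown and $\|b\|_\infty\le A$. A classical algorithm finds an exact global minimizer with probability at least $1-1/d$, using $O_{a,A}(d\log d)$ value queries.*

*Proof.* Let $\varphi$ be the standard normal density and $p(y)=\int_{y-a}^{y+a}\varphi$. The derivative $p'(y)=\varphi(y+a)-\varphi(y-a)$ is odd and is negative for $y>0$. Also $p''(0)<0$ and $|p''|<1/2$. Hence there is $c=c(a,A)\in(0,1)$ with
$$|y+p'(y)|\le(1-c)|y|\qquad\text{for }|y|\le A. \tag{5.6}$$

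At a point $x$, draw $\xi\sim\mathcal N(0,I_d)$ and form
$$X=-\tfrac12\big(f(x+\xi)-f(x-\xi)\big)\,\xi .$$
Write $y=Ux+b$ and $\zeta=U\xi$. Then $(UX)_k=\zeta_k\sum_jJ_j$, where
$$J_j=\tfrac12\big(\mathbb 1\{|y_j+\zeta_j|<a\}-\mathbb 1\{|y_j-\zeta_j|<a\}\big).$$
The $J_j$ are independent, centered and bounded. Thus $\mathbb E(UX)_k=\mathbb E[\zeta_kJ_k]=p'(y_k)$.

The variable $(UX)_k$ is a product of sub-Gaussian variables of norms $O(1)$ and $O(\sqrt d)$, so its subexponential norm is $O(\sqrt d)$. Let $\bar X$ be the average of $C(a,A)\,d\log d$ independent samples. Bernstein's inequality [15] and a union bound give
$$\max_k|(U\bar X)_k-p'(y_k)|\le ca/4$$
except with probability $d^{-C'}$, where $C'$ can be made any constant.

Start at $x=0$ and repeat $x\leftarrow x+\bar X$ with fresh samples. By (5.6), each successful step takes $\|y\|_\infty$ to at most $(1-c)\|y\|_\infty+ca/4$. The iterates therefore keep $\|y\|_\infty\le A$. After $O_{a,A}(1)$ steps we have $\|y\|_\infty<a$, so $f(x)=-d$. ∎

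# Appendix

## A Proof of Lemma 4

For queries $\mathbf x\in\Sigma^T$, answers $\mathbf a\in\mathcal A^T$ and an output $\hat x\in Z$, define
$$p_\theta(\mathbf x,\mathbf a,\hat x)=\Pr_U\big[g_\theta(Ux_i)=a_i\text{ for all }i,\ \text{and }\|\hat x-x^*\|\le\sqrt d/4\big].$$
The quantity $\mathrm{succ}_\theta(\mathcal T)$ is a sum of $B^T$ such terms, one for each leaf. It therefore suffices to find a table with
$$\sup_{\mathbf x,\mathbf a,\hat x}|p_\theta-\mathbb E_\theta p_\theta|\le3\xi,\qquad \xi:=\frac{1}{3dB^T}. \tag{A.1}$$
Note that $\xi$ does not depend on $\eta$.

**Concentration at one point.** For $x\in\Sigma$, (P3) shows that each coordinate of $Ux$ has a unimodal density bounded by $\sqrt{d/\eta}$. Only finitely many table entries matter. Changing $\theta_j$ changes $p_\theta$ by at most
$$c_j=\sum_{i=1}^T\Pr_U\big[\lfloor\langle u_d,x_i\rangle/\eta\rfloor=j\big].$$
We have $\sum_jc_j=T$ and $c_j\le T\sqrt{d\eta}$. By (P5), for each fixed $(\mathbf x,\mathbf a,\hat x)$,
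$$\Pr_\theta\big[|p_\theta-\mathbb E_\theta p_\theta|>\xi\big]\le2\exp\!\Big(-\frac{2\xi^2}{T^2\sqrt{d\eta}}\Big). \tag{A.2}$$

**A net of queries.** Let $\Sigma'\subset\Sigma$ be an $\eta^2$-net with at most $(3d/\eta^2)^d$ points. The number of triples in $(\Sigma')^T\times\mathcal A^T\times Z$ is bounded by a polynomial in $1/\eta$, while the right side of (A.2) decays faster than every power of $\eta$. For all small $\eta$, some table $\theta^\star$ therefore has deviation at most $\xi$ at all these triples.

**Passing to arbitrary queries.** Let $x,x'\in\Sigma$ be within $\eta^2$ of each other. Then $g_\theta(Ux)=g_\theta(Ux')$ for every table, unless some coordinate of $Ux$ is within $\eta^2$ of $\eta\mathbb Z$.

A unimodal density bounded by $D$ sums to at most $1/\eta+2D$ over any translate of $\eta\mathbb Z$. The exceptional event thus has probability at most
$$2d\eta^2\big(1/\eta+2\sqrt{d/\eta}\big),$$
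which is below $\xi/T$ for small $\eta$.

Moving all $T$ queries to the net consequently changes each of $p_{\theta^\star}$ and $\mathbb E_\theta p_\theta$ by at most $\xi$. This proves (A.1) for $\theta^\star$. ∎
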